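\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\step}[2]{\medskip\noindent\textbf{(#1)} \emph{#2}\smallskip}

\begin{document}

\title[A converse to asymptotic normality]{A converse to the asymptotic
normality of statistics based on extreme observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Extreme value theory, order statistics, random centering, domain of
attraction, characterization, Lorenz order, Mercerian theorem.}

\begin{abstract}
Let $Y_{1,n}\leq\dots\leq Y_{n,n}$ be an ordered sample from an arbitrary
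distribution function $G$, and consider, along one nondecreasing intermediate
sequence $k$, the statistics
\[
M_n(p)=k^{-1}\sum_{i=1}^{k}(Y_{n-i+1,n}-Y_{n-k,n})^p .
\]
For $p=1,2$, L\^o showed that a domain of attraction condition alone makes their
relative error about a random center asymptotically normal. We ask whether such
a condition is necessary. For $0<p\leq2$ it is: the relative error, multiplied
by $\sqrt k$, has a limit law other than $N(0,1)$ if and only if $G$ is
attracted to an extremal law of index less than $1/(2p)$. For every large
integer $p$ it is not: the same normal limits occur for some log-periodic laws
attracted to no extremal law. The positive result comes from a converse law of
large numbers for a whole class of scale-free statistics of the excesses. This
class contains the Gini and Theil indices and all ratios of moments of orders
$p<q$ with $p\leq 2$. No continuity or moment assumption is made on $G$.
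\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Mason \cite{mason} proved that the law of large numbers for Hill's statistic
characterizes the Fr\'echet domain of attraction. L\^o \cite{lo1} treated all
the extremal domains by means of a family of nine statistics, and then found the
limit laws of this family in \cite{lo2}. A notable feature of \cite{lo2} is that
the two basic statistics, once randomly centered, are asymptotically normal
under the very hypothesis that gives their law of large numbers. Moreover, the
limiting variance determines the index of the domain containing the law of the
logarithms of the data. It is then natural to ask whether these central limit
theorems are themselves characterizations. This paper answers that question.

Let $Y,Y_1,Y_2,\dots$ be independent random variables with distribution function
($df$) $G$. Put $\Gb=1-G$, $y_0=\sup\{x:G(x)<1\}$ and
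\[
U(t)=G^{-1}(1-e^{-t}),\qquad J_p(x)=\E(Y-x)_+^p,\qquad t>0,\ p>0 .
\]
We write $G\in D(\xi)$ when $G$ is attracted to
$\exp(-(1+\xi x)^{-1/\xi})$. The letter $E$ stands for a standard exponential
variable, and $Q_\xi=(e^{\xi E}-1)/\xi$ is a generalized Pareto variable. Formulas
are read by continuity at $\xi=0$. We shall need the following classical facts
(\cite{bdh}; \cite[Theorem 1.1.6]{dhf}).

\begin{thmA}
$G\in D(\xi)$ if and only if, for some positive function $a$, the law of
$(Y-x)/a(x)$ given $Y>x$ tends to that of $Q_\xi$ as $x\uparrow y_0$. In that
case,
\begin{equation}\label{1.1}
\lim_{t\to\infty}\frac{U(t+v)-U(t)}{U(t+1)-U(t)}=\frac{e^{\xi v}-1}{e^\xi-1},
\qquad v>0 .
\end{equation}
\end{thmA}

Throughout, $k=k(n)<n$ is one fixed \emph{nondecreasing} sequence of integers
with $k\to\infty$ and $k/n\to0$. Set
\[
Z_i=Y_{n-i+1,n}-Y_{n-k,n}\quad(1\leq i\leq k),\qquad
M_n(p)=\frac1k\sum_{i=1}^kZ_i^p,
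\]
\begin{equation}\label{1.2}
\Delta_n(p)=\sqrt k\left(\frac{M_n(p)}{(n/k)J_p(Y_{n-k,n})}-1\right).
\end{equation}
The quotient in (\ref{1.2}) is taken to be $0$ if its denominator is $0$ or
$\infty$. In \cite{lo2} one has $Y=\log X$. There, $M_n(1)$ and $M_n(2)/2$ are
the untrimmed forms of $T_n(2,k,\ell)$ and $A_n(1,k,\ell)$, and the centering in
(\ref{1.2}) corresponds to $\mu_n(\widetilde k)$ and $\tau(\widetilde k)$. For
$\xi<1/(2p)$, let $\sigma_p^2(\xi)=\E Q_\xi^{2p}/(\E Q_\xi^p)^2$. When $p$ is an
integer,
\begin{equation}\label{1.3}
\sigma_p^2(\xi)=\binom{2p}{p}\prod_{l=1}^{p}\frac{1-l\xi}{1-(p+l)\xi}.
\end{equation}
Written without trimming and in terms of relative errors, the randomly centered
theorems of \cite[Sections 3 and 4]{lo2} take the following form.

\begin{thmB}
If the law of $e^Y$ lies in an extremal domain of attraction, then $G\in D(\xi)$
for some $\xi\leq0$, and $\Delta_n(p)\to_dN(0,\sigma_p^2(\xi))$ for $p=1,2$.
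\end{thmB}

The case $p=1$ goes back to Cs\"org\H{o} and Mason \cite{cm}. Other functions of
the excesses were treated by Segers \cite{segers} and by Kevei, Oluoch and
Viharos \cite{kov}. All these central limit theorems assume a domain of
attraction.

We prove that the converse depends on $p$. For $0<p\leq2$, any limit law of
$\Delta_n(p)$ other than $N(0,1)$ forces $G\in D(\xi)$ for some $\xi<1/(2p)$
(Theorem \ref{t3}). For every large integer $p$, the limit
$N(0,\sigma_p^2(\xi))$ occurs for some $\xi<0$ and some $df$ lying in no domain
of attraction (Theorem \ref{t4}). As $\Delta_n(p)$ is invariant under increasing
affine maps of $Y$, the conclusions concern $G$ rather than the law of $e^Y$.

The analytic problem behind this is whether the convergence of
$\Gb J_{2p}/J_p^2$ characterizes the domains of attraction. For $p=1$ the answer
is the classical criterion of de Haan \cite{dehaan}; see also \cite{bdh}, and
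Geluk \cite{geluk} for a further description of the Gumbel domain by conditional
moments. De Haan's criterion involves consecutive orders, and the corresponding
differential equation can be integrated. That device is already unavailable for
$p=2$. We use a maximum principle instead. It yields a converse of Mason's type
for every statistic that is strictly monotone in a suitable order and satisfies
two mild conditions (Theorem \ref{t2}). The closest statistical converses known
to us, besides \cite{mason} and \cite{lo1}, are those of Ghosh and Resnick
\cite{gr}. They concern the mean excess, use all intermediate sequences, and
assume a moment condition or involve the endpoint. On the analytic side, our
result is a nonlinear relative of the Mercerian theorem of Drasin and Shea
\cite{ds}.

Section \ref{sec2} describes the excess laws and establishes the maximum
principle. Section \ref{sec3} deals with laws of large numbers. The limit laws
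of $\Delta_n(p)$ are studied in Section \ref{sec4} for $p\leq2$ and in Section
\ref{sec5} for large $p$.

\section{Description of the excess laws}\label{sec2}

Fix $p>0$. Let $\mathcal P_p$ be the set of laws on $[0,\infty)$ whose $p$th
moment is $1$. To \emph{normalize} a law is to rescale it into $\mathcal P_p$.
For $r>p$, the set
\[
\K(r,C)=\Big\{\mu\in\mathcal P_p:\int z^r\,d\mu\leq C\Big\}
\]
is weakly compact. For $\mu\in\mathcal P_p$ and $a\geq0$, put
\[
\bar\mu(a)=\mu(a,\infty),\qquad S_\mu(a)=\int(z-a)_+^p\,d\mu(z).
\]
The function $S_\mu$ is continuous and goes from $1$ to $0$, decreasing strictly
as long as it is positive. So the equation $S_\mu(a)=e^{-v}$ has a unique root
$a_\mu(v)$ for each $v\geq0$. We call
\[
h_\mu(v)=-\log\bar\mu(a_\mu(v)),\qquad v\geq0,
\]
the \emph{profile} of $\mu$. It is finite, nonnegative, nondecreasing and
right-continuous. In particular, an inequality between profiles holds everywhere
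once it holds off a countable set.

For $\xi<1/p$, let $\pi_\xi$ be the normalized law of $Q_\xi$, and let
$\pi_{-\infty}=\delta_1$. For finite $\xi$ one has
$S_{\pi_\xi}=\bar\pi_\xi^{\,1-p\xi}$. Hence
\begin{equation}\label{2.1}
h_{\pi_\xi}(v)=\kappa v,\qquad\kappa=1/(1-p\xi),
\end{equation}
and $\kappa$ runs through $[0,\infty)$ as $\xi$ runs through $[-\infty,1/p)$.

We write $\mu\preceq\nu$ if $S_\mu^*\leq S_\nu^*$ on $(0,\infty)$, where
\[
S_\mu^*=S_\mu\quad(p\geq1),\qquad
S_\mu^*(a)=\int_a^\infty S_\mu(y)y^{-1-p}\,dy\quad(p<1).
\]
For $p=1$ this is the Lorenz order. Given $q\geq p$, a map
$I:\mathcal P_p\to(-\infty,\infty]$ is called a \emph{shape index of type}
$(p,q)$ if it has the following properties.
\begin{itemize}
\item[(I1)] If $\mu\preceq\nu$, then $I(\mu)\leq I(\nu)$. The inequality is
strict if moreover $\mu\neq\nu$ and $I(\mu)<\infty$.
\item[(I2)] $I$ is finite and weakly continuous on every $\K(r,C)$ with $r>q$.
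\item[(I3)] For each $c<\sup I$ there is $\delta\in(0,1)$ such that
$I(\mu)\leq c$ implies $\int z^q\,d\mu\leq1/\delta$ and
$\mu[\delta,\infty)\geq\delta$.
\end{itemize}

We now turn to $G$. The growth condition below will always be \emph{deduced}
from our statistical hypotheses.
\begin{itemize}
\item[$(\mathrm C_q)$] There are $\lambda\in(0,1/q)$, $b>0$, $C\geq1$ and $t_0$
such that, for $t\geq t_0$ and $v\geq0$, one has $U(t+b)>U(t)$ and
\[
U(t+v)-U(t)\leq Ce^{\lambda v}\big(U(t+b)-U(t)\big).
\]
\end{itemize}
Assume $(\mathrm C_q)$ with $q\geq p$. Then $J_p$ is finite and $G$ has no atom
at $y_0$. Call $(t,x)$ \emph{admissible} if $t\geq t_0$ and
$U(t)\leq x\leq U(t+)$. For such a pair, let $\mu_{t,x}$ be the normalized law of
$U(t+E)-x$, and write $\mu_t=\mu_{t,U(t)}$. With $D=U(t+1+b)-x>0$, condition
$(\mathrm C_q)$ at $t+1$ gives
\[
D\,\mathbf 1_{\{E\geq b+1\}}\leq U(t+E)-x\leq CDe^{\lambda E}.
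\]
So, for a fixed $r\in(q,1/\lambda)$,
\begin{equation}\label{2.2}
\text{all the laws $\mu_{t,x}$ belong to one set $\K=\K(r,C')$.}
\end{equation}

Let $\rho_x$ be the normalized law of $Y-x$ given $Y>x$. Since $U(u)>x$ if and
only if $u>-\log\Gb(x)$, we have $\rho_x=\mu_{t,x}$ with $t=-\log\Gb(x)$, and
this pair is admissible for $x$ near $y_0$.

The function $s(x)=-\log J_p(x)$ is an increasing homeomorphism of
$(-\infty,y_0)$ onto $\mathbb R$. Define a nondecreasing function $H$ by
$H(s(x))=-\log\Gb(x)$. If $\mu=\mu_{t,x}$ and $\sigma^p=e^tJ_p(x)$, then
$S_\mu(a)=J_p(x+\sigma a)/J_p(x)$ and $\bar\mu(a)=e^t\Gb(x+\sigma a)$. Therefore
\begin{equation}\label{2.3}
h_{\mu_{t,x}}(v)=H(s(x)+v)-t,\qquad h_{\rho_x}(v)=H(s(x)+v)-H(s(x)).
\end{equation}
Thus a change of threshold acts on profiles as a translation. This is the basis
of the next theorem.

\begin{theorem}\label{t1}
Let $0<p\leq2$, let $I$ be a shape index of type $(p,q)$, and assume
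$(\mathrm C_q)$. If $I(\rho_x)\to c$ as $x\uparrow y_0$, then $\rho_x\to\pi_\xi$
for some $\xi\in[-\infty,1/q)$ with $I(\pi_\xi)=c$. If $c\neq I(\delta_1)$, then
$\xi$ is finite and $G\in D(\xi)$.
\end{theorem}

Two lemmas come first.

\begin{lemma}\label{l1}
On $\K(r,C)$ one has $h_\mu(v)\leq C_1(1+v)$ for a constant $C_1$. If
$\mu_n\to\mu$ in $\K(r,C)$, then $h_{\mu_n}\to h_\mu$ off a countable set.
\end{lemma}

\begin{proof}
H\"older's inequality gives $S_\mu(a)\leq C^{p/r}\bar\mu(a)^{1-p/r}$, whence the
bound. If $\mu_n\to\mu$, then $S_{\mu_n}\to S_\mu$ pointwise, so that
$a_{\mu_n}(v)\to a_\mu(v)$. The profiles then converge at $v$ unless $a_\mu(v)$
is an atom of $\mu$. Since $a_\mu$ is one-to-one, only countably many $v$ are
excluded.
\end{proof}

The second lemma is the only source of the restriction $p\leq2$.

\begin{lemma}\label{l2}
Let $0<p\leq2$ and $\mu,\nu\in\mathcal P_p$. If $h_\mu\leq h_\nu$, then
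$\mu\preceq\nu$. Moreover $S_\mu^*$ determines $\mu$, and hence so does $h_\mu$.
\end{lemma}

\begin{proof}
We have $S_\mu'=-\bar\mu$ a.e. if $p=1$, and $S_\mu''=2\bar\mu$ a.e. if $p=2$. In
the other cases we have Marchaud's formulas (see \cite{skm}), with constants
$c_p\in(0,\infty)$:
\begin{align}
c_p\bar\mu(a)&=\int_0^\infty\big(S_\mu(a)-S_\mu(a+y)\big)y^{-1-p}\,dy,
&&0<p<1,\label{2.4}\\
c_p\bar\mu(a)&=\int_0^\infty\big(S_\mu(a+y)-S_\mu(a)-yS_\mu'(a)\big)y^{-1-p}\,dy,
&&1<p<2.\label{2.5}
\end{align}
They hold at every $a\geq0$, with nonnegative integrands. Indeed, for a unit mass
at $z$ the integrals vanish if $z\leq a$, and by scaling they are constant for
$z>a$. Tonelli's theorem gives the general case. It follows that $S_\mu$, and so
$S_\mu^*$, determines $\mu$.

Let $h_\mu\leq h_\nu$, $w=S_\mu-S_\nu$ and $f=\bar\mu-\bar\nu$. Then
$w(0)=w(\infty)=0$, and
\begin{equation}\label{2.6}
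w(a)>0\ \Longrightarrow\ f(a)\geq0 .
\end{equation}
This is clear if $S_\nu(a)=0$. Otherwise it follows from
\[
h_\mu(-\log S_\mu(a))\leq h_\nu(-\log S_\mu(a))\leq h_\nu(-\log S_\nu(a)).
\]

(a) Let $p=1$ or $p=2$. On each component of $\{w>0\}$, (\ref{2.6}) makes $w$
nonincreasing or convex, respectively. But $w$ tends to $0$ at both ends of the
component. Hence $w\leq0$.

(b) Let $1<p<2$. If $w$ had a positive maximum at $a$, then $a>0$ and $w'(a)=0$.
Formula (\ref{2.5}) would give $f(a)<0$, against (\ref{2.6}). Hence $w\leq0$.

(c) Let $p<1$. For $\epsilon>0$ put
$\Phi(a)=\int_a^\infty w(x)(x+\epsilon)^{-1-p}\,dx$, $a\geq0$. Suppose that
$\Phi$ has a positive maximum, and let $a$ be its largest maximizer. Then
$w(a)=0$, whether $a=0$ or $a>0$. Also $A(x)=\Phi(a)-\Phi(x)>0$ for all $x>a$. So
$w$ is positive at points arbitrarily close to $a$ on the right. By (\ref{2.6})
and right-continuity, $f(a)\geq0$.

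On the other hand, $\psi(x)=((x+\epsilon)/(x-a))^{1+p}$ decreases to $1$ on
$(a,\infty)$. Writing $\psi(x)=1+\int_x^\infty|\psi'|$, we get from (\ref{2.4})
and Fubini's theorem
\[
-c_pf(a)=\int_a^\infty\frac{w(x)\psi(x)}{(x+\epsilon)^{1+p}}\,dx
=\Phi(a)+\int_a^\infty|\psi'(u)|A(u)\,du>0 .
\]
This is a contradiction. Hence $\Phi\leq0$, and we let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By (\ref{2.2}) and (I2), $c$ is finite. By Lemma \ref{l2} and (I1),
\begin{equation}\label{2.7}
h_\mu\leq h_\nu\ \text{ and }\ I(\mu)=I(\nu)=c\quad\Longrightarrow\quad\mu=\nu .
\end{equation}
We pass to a limit of translates along which an increment is extremal, as in the
usual proof of the Choquet--Deny lemma \cite[Section XI.2]{feller}.

Fix $d>0$ and put $\kappa=d^{-1}\limsup_{s\to\infty}(H(s+d)-H(s))$. It is finite
by (\ref{2.3}) and Lemma \ref{l1}. Let $\xi$ correspond to $\kappa$ in
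(\ref{2.1}), and let $s_n\to\infty$ realize the upper limit. By Helly's theorem
we may assume that $H(s_n+u)-H(s_n)\to L(u)$ for every $u\geq0$. The function
$L$ is finite and nondecreasing, and
\begin{equation}\label{2.8}
L(0)=0,\qquad L(d)=\kappa d,\qquad L(v+d)-L(v)\leq\kappa d\quad(v\geq0).
\end{equation}
For $u\geq0$, let $\nu_u\in\K$ be a cluster point of the laws $\rho_x$ with
$s(x)=s_n+u$. Then $I(\nu_u)=c$, and $h_{\nu_u}(v)=L(u+v)-L(u)$ off a countable
set of $v$.

By (\ref{2.8}), $h_{\nu_d}\leq h_{\nu_0}$. So $\nu_d=\nu_0$ by (\ref{2.7}), and
$L(v+d)=L(v)+\kappa d$ off a countable set. Some progression $v+d\mathbb N$
avoids this set. As $L$ is monotone, $L(u)-\kappa u$ is therefore bounded on
$[0,\infty)$.

Choose $u_j$ along which $L(u)-\kappa u$ tends to its supremum. Then
$h_{\nu_{u_j}}(v)\leq\kappa v+o(1)$. A cluster point $\nu$ of $(\nu_{u_j})$
satisfies $I(\nu)=c$ and $h_\nu\leq h_{\pi_\xi}$, so that $c\leq I(\pi_\xi)$. The
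infimum gives the opposite inequality. Thus $I(\pi_\xi)=c$. By (\ref{2.1}) and
(\ref{2.7}), at most one $\xi$ has this property.

The same argument applies to the lower limit, with the inequality in
(\ref{2.8}) reversed, and it applies to every $d$. Consequently
$H(s+d)-H(s)\to\kappa d$ for all $d>0$, with a single $\kappa$. Every cluster
point of $\rho_x$ thus has the profile of $\pi_\xi$, and equals $\pi_\xi$ by
Lemma \ref{l2}. Since $\pi_\xi\in\K$, we have $\xi<1/r<1/q$. The last assertion
follows from Theorem A.
\end{proof}

\section{Laws of large numbers for the shape statistics}\label{sec3}

\subsection{Statements of the results}
As in \cite{lo2}, we allow the largest spacings to be removed. Let
$0\leq\ell=\ell(n)<k$ with $\ell/k\to0$, and let
$\widetilde Z_i=\min(Z_i,Z_{\ell+1})$. Denote by $I_n$ the value of $I$ at the
normalized empirical law of $\widetilde Z_1,\dots,\widetilde Z_k$. We put
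$I_n=+\infty$ if all the $\widetilde Z_i$ vanish.

\begin{theorem}\label{t2}
Let $G$ be any $df$, let $I$ be a shape index of type $(p,q)$ with $0<p\leq2$, and
let $I(\delta_1)<c<\sup I$. The following are equivalent.
\begin{itemize}
\item[(i)] $I_n\to_Pc$.
\item[(ii)] $J_p$ is finite and $I(\rho_x)\to c$ as $x\uparrow y_0$.
\item[(iii)] $G\in D(\xi)$ for some $\xi<1/q$ with $I(\pi_\xi)=c$.
\end{itemize}
\end{theorem}

By (\ref{2.1}), Lemma \ref{l2}, (I1) and (I2), the map $\xi\mapsto I(\pi_\xi)$ is
finite and strictly increasing on $[-\infty,1/q)$. So every real $\xi<1/q$ is
covered by the theorem, and $c$ determines $\xi$.

\begin{corollary}\label{c1}
Let $0<p\leq2$ and $q>p$. Then $M_n(q)/M_n(p)^{q/p}$ tends in probability to a
constant in $(1,\infty)$ if and only if $G\in D(\xi)$ for some $\xi<1/q$.
\end{corollary}

\begin{corollary}\label{c2}
The Gini index of $Z_1,\dots,Z_k$ tends in probability to a constant $c\in(0,1)$
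if and only if $G\in D(2-1/c)$. Their Theil index tends in probability to a
constant in $(0,\infty)$ if and only if $G\in D(\xi)$ for some $\xi<1$.
\end{corollary}

\begin{remark}
The statistic $2-1/\mathrm{Gini}$ is a version of the probability weighted moment
estimator of Hosking and Wallis \cite{hw}. Its convergence to $\xi<1$ is thus
equivalent to $G\in D(\xi)$.
\end{remark}

\subsection{Proofs}
We take $Y_i=U(E_i)$ with $E_i$ independent and standard exponential. Put
$\tau_n=E_{n-k,n}$ and $t_n=\log(n/k)$. We use these standard facts. Given
$\tau_n=t$, the $Z_i$ are the ordered values of $k$ independent copies of
$U(t+E)-U(t)$. For each $\theta\in(0,1]$,
\begin{equation}\label{3.1}
\tau_n=t_n+o_P(1),\qquad E_{n-\lceil\theta k\rceil+1,n}=t_n-\log\theta+o_P(1).
\end{equation}
Since $k$ is nondecreasing, $t_{n+1}-t_n\leq1/n$. So the first index $n=n(t)$
with $t_n\geq t$ satisfies
\begin{equation}\label{3.2}
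n(t)\to\infty,\qquad t_{n(t)}-t\to0\qquad\text{as }t\to\infty .
\end{equation}

A sample gives information on $U$ only over a bounded range of levels at a time.
The next lemma turns such information into $(\mathrm C_q)$. The gain in the
exponent is in the spirit of Gehring's lemma \cite{gehring}.

\begin{lemma}\label{l3}
Suppose that there are an integer $b\geq1$ and a constant $C$ with this property:
for each $N$, all sufficiently large integers $m$ satisfy $U(m+b)>U(m)$ and
\begin{equation}\label{3.3}
\sum_{j=1}^Ne^{-j}\big(U(m+j+1)-U(m+j)\big)^q\leq C\big(U(m+b)-U(m)\big)^q .
\end{equation}
Then $(\mathrm C_q)$ holds.
\end{lemma}

\begin{proof}
Put $B_l=\sum_{j=lb}^{lb+b-1}e^{-j}(U(j+1)-U(j))^q$ and $K=1+Cb^qe^b$. Apply
(\ref{3.3}) with $m=lb$ and $(N+1)b$ terms. For each $N$ and all large $l$, we get
\[
B_l+B_{l+1}+\dots+B_{l+N}\leq KB_l .
\]
Used at $l+j$, this gives $B_{l+N}\leq KB_{l+j}$ for $0\leq j\leq N$. Summing over
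$j$, we find $(N+1)B_{l+N}\leq K^2B_l$. Now fix $N\geq2K^2$. For large $l$ we have
$B_{l+N}\leq B_l/2$, and so $B_{l+j}\leq2K2^{-j/N}B_l$ for all $j\geq0$.

Define $\lambda\in(0,1/q)$ by $q\lambda=1-(\log2)/(Nb)$. Since
$e^{lb}B_l\leq b(U(lb+b)-U(lb))^q$, we obtain
\[
U(lb+j+1)-U(lb+j)\leq(4Kb)^{1/q}e^{\lambda j}\big(U(lb+b)-U(lb)\big),\qquad j\geq0 .
\]
For large $t$, take $l=\lceil t/b\rceil$. Both $U(lb)-U(t)$ and the positive
number $U(lb+b)-U(lb)$ are at most $U(t+2b)-U(t)$. Summing over $0\leq j\leq v$
gives $(\mathrm C_q)$, with $2b$ in place of $b$.
\end{proof}

The rest of the proof is divided into statements (S1.3) to (S5.3), several of
which will serve again in later sections.

\step{S1.3}{If $\liminf_n\PP(I_n\leq c')>0$ for some $c'<\sup I$, then
$(\mathrm C_q)$ holds.}

Take $\delta$ from (I3). On the event $\{I_n\leq c'\}$,
\begin{equation}\label{3.4}
0<\frac1k\sum_{i=1}^k\widetilde Z_i^{\,q}
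\leq\delta^{-1-q}\,\widetilde Z_{\lceil\delta k\rceil}^{\,q}.
\end{equation}
Fix an integer $b>1+\log(1/\delta)$, fix $N$, and take $n=n(m+1/2)$. By
(\ref{3.1}), (\ref{3.2}) and $\ell/k\to0$, the following hold with probability
tending to one as $m\to\infty$:
\[
U(m)\leq Y_{n-k,n}\leq U(m+1),\qquad
\widetilde Z_{\lceil\delta k\rceil}\leq U(m+b)-U(m),
\]
\[
\widetilde Z_i\geq U(m+j+1)-U(m+j)\quad\text{for }ke^{-j-2}<i\leq ke^{-j-1},
\ 1\leq j\leq N .
\]
The $j$th range of indices eventually has at least $ke^{-j}/5$ elements. For all
large $m$, these inequalities and (\ref{3.4}) hold together with positive
probability. They imply the nonrandom inequalities $U(m+b)>U(m)$ and
(\ref{3.3}), with $C=5\delta^{-1-q}$. Lemma \ref{l3} applies.

\step{S2.3}{Assertion \textup{(ii)} implies $(\mathrm C_q)$.}

If $G$ had an atom at $y_0$, then given $Y>x$ the variable $(Y-x)/(y_0-x)\leq1$
would tend to $1$ in law, and (I2) would give $c=I(\delta_1)$. So $U<y_0$
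everywhere. Take $\delta$ from (I3) for some $c'\in(c,\sup I)$, and an integer
$b>\log(1/\delta)$. For $x$ near $y_0$ and $t=-\log\Gb(x)$, (I3) gives $U(t+b)>x$
and
\[
e^tJ_q(x)\leq\delta^{-1-q}\big(U(t+b)-x\big)^q .
\]
Let $m$ be large and let $x\uparrow U(m)$. Then $t$ increases to some
$t^*\leq m$, we have $U(t^*+b)\geq U(m)$, and
\[
0<e^{t^*}J_q(U(m))\leq\delta^{-1-q}\big(U(t^*+b)-U(m)\big)^q .
\]
Hence $t^*+b>m$, and
\[
0<\E\big(U(m+E)-U(m)\big)^q=e^mJ_q(U(m))
\leq e^b\delta^{-1-q}\big(U(m+b)-U(m)\big)^q .
\]
Restricting the expectation to the events $\{j+1\leq E<j+2\}$ gives (\ref{3.3}).

\step{S3.3}{Let $p>0$ be arbitrary. Under $(\mathrm C_q)$ and \textup{(I2)}, put
$\Theta(t)=I(\mu_{\max(t,t_0)})$. Then $\Theta$ is bounded and
$I_n-\Theta(\tau_n)\to_P0$.}

Boundedness follows from (\ref{2.2}). Condition on $\tau_n=t\geq t_0$, and let
$\nu_n$ be the empirical law of the $\widetilde Z_i/(e^tJ_p(U(t)))^{1/p}$.
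Uniformly in $t$, its Kolmogorov distance to $\mu_t$ is at most
$O_P(k^{-1/2})+\ell/k$, and its $r$th moment has expectation at most $C'$. So its
$p$th moment tends to $1$ in probability. The normalization of $\nu_n$ is
therefore at L\'evy distance $o_P(1)$ from $\mu_t$. With probability as close to
one as we like, it lies in a fixed set $\K(r,C'')\supset\K$ for large $n$. On
this compact set $I$ is uniformly continuous, and the claim follows.

\step{S4.3}{If $(\mathrm C_q)$ holds and $\E\Theta(\tau_n)$ tends to a number $c$,
then $I(\mu_{t,x})\to c$ as $t\to\infty$ through admissible pairs. In particular
$\Theta(t)\to c$ and $I(\rho_x)\to c$.}

For each $\epsilon>0$ there is $\delta>0$ such that admissible pairs satisfy
\begin{equation}\label{3.5}
x\leq x',\ |t-t'|\leq2\delta\quad\Longrightarrow\quad
I(\mu_{t,x})\leq I(\mu_{t',x'})+\epsilon .
\end{equation}
Indeed, (\ref{2.3}) gives $h_{\mu_{t,x}}\leq h_{\mu_{t',x'}}+2\delta$. If
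(\ref{3.5}) failed for every $\delta$, compactness and Lemma \ref{l1} would
produce $\mu,\mu'\in\K$ with $h_\mu\leq h_{\mu'}$ and
$I(\mu)\geq I(\mu')+\epsilon$. This contradicts Lemma \ref{l2} and (I1).

Let $n_\pm=n(t\pm\delta)$. With probability tending to one as $t\to\infty$, we
have $t-2\delta<\tau_{n_-}<t<\tau_{n_+}<t+2\delta$, and then
$U(\tau_{n_-})\leq x\leq U(\tau_{n_+})$. Since $\Theta$ is bounded, (\ref{3.5})
yields
\[
\E\Theta(\tau_{n_-})-\epsilon-o(1)\leq I(\mu_{t,x})
\leq\E\Theta(\tau_{n_+})+\epsilon+o(1),
\]
which proves (S4.3).

\step{S5.3}{If $G\in D(\xi)$ with $\xi<1/q$, then $(\mathrm C_q)$ holds and
$\Theta(t)\to I(\pi_\xi)$.}

Let $D(t)=U(t+1)-U(t)$. By (\ref{1.1}), $D(t+1)/D(t)\to e^\xi$. Choose $\lambda$
with $\max(\xi,0)<\lambda<1/q$. Then $D(t+j)\leq e^{\lambda j}D(t)$ for large $t$
and all integers $j\geq0$, and summation gives $(\mathrm C_q)$ with $b=1$. By
(\ref{1.1}) and dominated convergence, $\mu_t\to\pi_\xi$. Now use (I2).

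\begin{proof}[Proof of Theorem \ref{t2}]
Assume (i). By (S1.3), $(\mathrm C_q)$ holds. By (S3.3),
$\E\Theta(\tau_n)\to c$, and (S4.3) gives (ii). Next, (ii) implies (iii) by
(S2.3) and Theorem \ref{t1}. Finally, (iii) implies (i) by (S5.3) and (S3.3).
\end{proof}

\begin{proof}[Proof of Corollaries \ref{c1} and \ref{c2}]
We take $\ell=0$ and check (I1) and (I3). In each case (I2) follows from uniform
integrability.

(a) Let $I(\mu)=\int z^q\,d\mu$ on $\mathcal P_p$. Here $I(\delta_1)=1$ and
$\sup I=\infty$. By Tonelli's theorem, $I(\mu)$ is a positive multiple of
$\int_0^\infty S_\mu(a)a^{q-p-1}\,da$. For $p<1$ this integral equals
$q\int_0^\infty S_\mu^*(a)a^{q-1}\,da$. As $S_\mu^*$ is continuous and determines
$\mu$, (I1) holds. H\"older's inequality gives
$1\leq2^{-p}+I(\mu)^{p/q}\mu[1/2,\infty)^{1-p/q}$, whence (I3). So $I$ is of type
$(p,q)$.

(b) The Gini index on $\mathcal P_1$ is $I(\mu)=1-\int_0^\infty\bar\mu(a)^2\,da$.
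It is twice the area between the diagonal and the Lorenz curve, so (I1) holds.
We have $I(\delta_1)=0$, $\sup I=1$ and $I(\pi_\xi)=1/(2-\xi)$. The bound
$1-I(\mu)\leq\delta+\bar\mu(\delta)$ gives (I3) with $q=1$.

(c) The Theil index on $\mathcal P_1$ is
\[
I(\mu)=\int z\log z\,d\mu=\int_0^\infty\big(S_\mu(a)-(1-a)_+\big)\,\frac{da}{a}.
\]
So (I1) holds, $I(\delta_1)=0$ and $\sup I=\infty$. Its sublevel sets are
uniformly integrable, which gives (I3) with $q=1$.
\end{proof}

\section{Limit laws for $\Delta_n(p)$ when $p\leq2$}\label{sec4}

\subsection{Statements of the results}

\begin{theorem}\label{t3}
Let $G$ be any $df$ and let $0<p\leq2$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Delta_n(p)$ converges in distribution to a law other than $N(0,1)$.
\item[(ii)] $G\in D(\xi)$ for some $\xi<1/(2p)$.
\end{itemize}
The limit is then $N(0,\sigma_p^2(\xi))$, and it determines $\xi$. The limit
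$N(0,1)$ can occur only if $\rho_x\to\delta_1$ as $x\uparrow y_0$.
\end{theorem}

For L\^o's statistic $A_n$, formula (\ref{1.3}) gives the following.

\begin{corollary}\label{c3}
$\Delta_n(2)\to_dN(0,6)$ if and only if $G$ lies in the Gumbel domain. For
$\gamma>0$,
\[
\Delta_n(2)\to_dN\Big(0,\frac{6(\gamma+1)(\gamma+2)}{(\gamma+3)(\gamma+4)}\Big)
\quad\Longleftrightarrow\quad G\in D(-1/\gamma).
\]
\end{corollary}

\begin{remark}
The exception $N(0,1)$ corresponds to $\xi=-\infty$ and cannot be removed. If
$U(t)=-e^{-t^2}$, then $(\mathrm C_{2p})$ holds and $\mu_t\to\delta_1$. By (S2.4)
below, $\Delta_n(p)\to_dN(0,1)$, although (\ref{1.1}) fails for every $\xi$.
\end{remark}

\subsection{Proofs}
We take $\ell=0$ and $I(\mu)=\int z^{2p}\,d\mu$. Thus
$I_n=M_n(2p)/M_n(p)^2$ and $I(\pi_\xi)=\sigma_p^2(\xi)$.

If $J_p$ is infinite, or if $G$ has an atom at $y_0$, then
$\PP(\Delta_n(p)=-\sqrt k)\to1$. In that case there is no limit law, and (ii)
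fails as well. We may therefore assume that
\[
m_p(t)=\E\big(U(t+E)-U(t)\big)^p=e^tJ_p(U(t))\in(0,\infty),\qquad t>0 .
\]
Let $W_1,\dots,W_k$ be the variables $Z_i^p/m_p(\tau_n)$ in uniformly random
order. Given $\tau_n$, they are independent and identically distributed with mean
$1$. Put
\[
\zeta_n=k^{-1/2}\sum_{i=1}^k(W_i-1),\qquad
\eta_n=\sqrt k\Big(\frac nke^{-\tau_n}-1\Big).
\]
As $e^{-\tau_n}$ is the $(k+1)$th smallest of $n$ uniform variables,
$\eta_n\to_dN(0,1)$. Definition (\ref{1.2}) becomes
\begin{equation}\label{4.1}
\Delta_n(p)=\frac{\zeta_n-\eta_n}{1+\eta_n/\sqrt k}.
\end{equation}

\step{S1.4}{If $\Delta_n(p)$ is tight, then $(\mathrm C_{2p})$ holds.}

By (\ref{4.1}), $\zeta_n$ is tight. Let $(W_i')$ be a conditionally independent
copy of $(W_i)$ given $\tau_n$, and let $X_i=W_i-W_i'$. Then $k^{-1/2}\sum X_i$ is
tight. The law of $(X_i)$ is unchanged when its terms are multiplied by
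independent random signs $\epsilon_i$. For real $x_i$, the Paley--Zygmund
inequality gives $\PP((\sum\epsilon_ix_i)^2\geq\frac12\sum x_i^2)\geq1/12$. Hence,
for $A>0$,
\[
\PP\Big(\frac1k\sum X_i^2>2A\Big)
\leq12\,\PP\Big(\frac1k\Big(\sum X_i\Big)^2>A\Big),
\]
and $k^{-1}\sum X_i^2$ is tight. Since $W_i^2\leq X_i^2+2W_iW_i'$ and
$\E W_iW_i'=1$, the sequence $k^{-1}\sum W_i^2$ is tight too. Finally
$k^{-1}\sum W_i\to_P1$. So $I_n$ is tight, and (S1.3) applies because
$\sup I=\infty$.

\step{S2.4}{Let $p>0$ be arbitrary and assume $(\mathrm C_{2p})$. If
$\Theta(t)\to\sigma^2$, then $\Delta_n(p)\to_dN(0,\sigma^2)$. If $\Delta_n(p)$
has a limit law, then $\E\Theta(\tau_n)$ converges.}

Given $\tau_n=t\geq t_0$, the variable $W_1$ has variance $\Theta(t)-1$. By
(\ref{2.2}), its moment of order $r/p>2$ is bounded uniformly in $t$. A Taylor
expansion of its characteristic function then gives, for each real $\theta$,
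\[
\sup_{t\geq t_0}\Big|\E\big(e^{i\theta\zeta_n}\mid\tau_n=t\big)
-e^{-\theta^2(\Theta(t)-1)/2}\Big|\to0 .
\]
Now $\eta_n$ is a function of $\tau_n$, and (\ref{4.1}) shows that
$\Delta_n(p)=\zeta_n-\eta_n+o_P(1)$. Therefore
\begin{equation}\label{4.2}
\E e^{i\theta\Delta_n(p)}
=\E\exp\big(-i\theta\eta_n-\theta^2(\Theta(\tau_n)-1)/2\big)+o(1).
\end{equation}
This proves the first claim.

For the second, let $\mathcal L$ be the limit law. Every subsequence has a further
subsequence along which $(\eta_n,\Theta(\tau_n))\to_d(\eta,V)$, with $\eta$
standard normal and $V\geq1$ bounded. By (\ref{4.2}), $\mathcal L$ is the law of
$\sqrt{V-1}\,N-\eta$, where $N$ is standard normal and independent of
$(\eta,V)$. Its second moment is $\E V$, whatever the dependence between $\eta$
and $V$. So $\E\Theta(\tau_n)$ tends to the second moment of $\mathcal L$.

\begin{proof}[Proof of Theorem \ref{t3}]
Under (ii), statements (S5.3) and (S2.4) give the limit $N(0,\sigma_p^2(\xi))$.
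As noted after Theorem \ref{t2}, $\sigma_p^2(\xi)=I(\pi_\xi)$ is strictly
increasing in $\xi$ and exceeds $I(\delta_1)=1$.

Conversely, let $\Delta_n(p)$ have a limit law. By (S1.4) and (S2.4),
$(\mathrm C_{2p})$ holds and $\E\Theta(\tau_n)$ tends to some $\sigma^2$. By
(S4.3), $\Theta(t)\to\sigma^2$ and $I(\rho_x)\to\sigma^2$. So the limit law is
$N(0,\sigma^2)$, again by (S2.4). Theorem \ref{t1} now gives (ii) if
$\sigma^2\neq1$, and $\rho_x\to\delta_1$ if $\sigma^2=1$.
\end{proof}

\section{Limit laws for $\Delta_n(p)$ when $p$ is large}\label{sec5}

\subsection{Statements of the results}

\begin{theorem}\label{t4}
There is $p_0$ such that, for every integer $p\geq p_0$, one can find $\xi<0$ and
an absolutely continuous $df$ $G$ on $[-1,0]$ with the following properties.
\begin{itemize}
\item[(a)] $G$ lies in no extremal domain of attraction.
\item[(b)] $\Gb(x)J_{2p}(x)/J_p(x)^2=\sigma_p^2(\xi)$ for all $x\in[-1,0)$.
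\item[(c)] For every sequence $k$ as in Section \ref{sec1},
\[
\Delta_n(p)\to_dN(0,\sigma_p^2(\xi))\quad\text{and}\quad
M_n(2p)/M_n(p)^2\to_P\sigma_p^2(\xi).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Thus Theorem \ref{t3} and Corollary \ref{c1} are both false for large $p$. By
(b), even an exactly constant ratio of residual moments need not characterize the
generalized Pareto laws. We have not computed $p_0$, and we do not claim that $2$
is the largest order for which Theorem \ref{t3} holds.
\end{remark}

\subsection{Proofs}
We look for $G$ in the form
\begin{equation}\label{5.1}
\Gb(-y)=y^\alpha g(\beta\log y)/g(0),\qquad0<y\leq1,
\end{equation}
where $\alpha,\beta>0$ and $g$ is positive and $2\pi$-periodic. For an integer
$m\geq1$, let $K_m$ be the convolution with the probability density proportional
to $(1-e^{-v/\beta})^{m-1}e^{-(\alpha+1)v/\beta}$, $v>0$. Substitute
$w=ye^{-v/\beta}$ in $J_m(-y)=m\int_0^y(y-w)^{m-1}\Gb(-w)\,dw$. This gives
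\begin{equation}\label{5.2}
\frac{\Gb J_{2p}}{J_p^2}(-y)
=\sigma_p^2(-1/\alpha)\,\frac{g\,K_{2p}g}{(K_pg)^2}(\beta\log y).
\end{equation}
We want the right side to be constant for a nonconstant $g$ close to $1$.

Put $\omega_l=\beta/(\alpha+l)$. By the beta integral, $K_m$ multiplies
$e^{ij\theta}$ by $\prod_{l=1}^m(1+ij\omega_l)^{-1}$. Write
\[
A_j=\prod_{l=1}^p(1+ij\omega_l)^{-1},\qquad
B_j=\prod_{l=p+1}^{2p}(1+ij\omega_l)^{-1}.
\]
The derivative at $g=1$ of $g\mapsto\log g+\log K_{2p}g-2\log K_pg$ multiplies
$e^{ij\theta}$ by
\begin{equation}\label{5.3}
\chi_j=1+A_jB_j-2A_j=(1-A_j)^2+A_j(B_j-A_j).
\end{equation}

\step{S1.5}{For every large $p$ there are $\alpha_*,\beta_*>0$ at which
$\chi_1=0$ and the real differential of $(\alpha,\beta)\mapsto\chi_1\in\mathbb C$
is invertible.}

Introduce coordinates $(u,\lambda)$ by $\alpha=p^3/\lambda$ and
$\beta=\alpha(2\pi+u/p)/p$. Then
\[
\omega_l=\frac{2\pi+u/p}{p\,(1+\lambda l/p^3)} .
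\]
The following estimates are uniform for $1\leq l\leq2p$ and $(u,\lambda)$ in a
bounded subset of $\mathbb C^2$:
\begin{equation}\label{5.4}
\omega_l=\frac{2\pi}p+\frac u{p^2}+O(p^{-3}),\qquad
\omega_l-\omega_{l+p}=\frac{2\pi\lambda}{p^3}+O(p^{-4}).
\end{equation}
From $\log(1+i\omega)=i\omega+\omega^2/2+O(\omega^3)$ and $e^{2\pi i}=1$, we
obtain
\[
A_1=1-\frac{2\pi^2+iu}p+O(p^{-2}).
\]
Also
\[
\frac{B_1}{A_1}=\prod_{l=1}^p\Big(1+\frac{i(\omega_l-\omega_{l+p})}{1+i\omega_{l+p}}\Big)
=1+\frac{2\pi i\lambda}{p^2}+O(p^{-3}).
\]
By (\ref{5.3}),
\[
p^2\chi_1\to(2\pi^2+iu)^2+2\pi i\lambda\qquad\text{as }p\to\infty .
\]
These functions are holomorphic in $(u,\lambda)$ and converge locally uniformly,
so their derivatives converge as well. The limit vanishes at
$(u,\lambda)=(-2\pi^2,4\pi^3)$. Its partial derivatives there are $4\pi^2(1+i)$
and $2\pi i$, which are independent over $\mathbb R$. A nondegenerate zero of a
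map from $\mathbb R^2$ to $\mathbb R^2$ persists under small $C^1$ perturbations.
So for large $p$, $\chi_1$ has a nondegenerate real zero, which tends to
$(-2\pi^2,4\pi^3)$.

\step{S2.5}{For large $p$, one has $\inf_{|j|\geq2}|\chi_j|>0$ at the point
$(\alpha_*,\beta_*)$ just found.}

Let $j\geq2$. The $o(1)$ terms below refer to $p\to\infty$ and do not depend on
$j$. Put $X=pj^2\omega_p^2/2=(2\pi^2+o(1))j^2/p$. Then
\[
|A_j|\leq(1+j^2\omega_p^2)^{-p/2}\leq(1+X)^{-1}.
\]
All the factors of $A_j$ and $B_j$ have modulus at most $1$. So (\ref{5.4}) gives
\[
|B_j-A_j|\leq j\sum_{l=1}^p|\omega_l-\omega_{l+p}|=(8\pi^4+o(1))\,j/p^2 .
\]
By (\ref{5.3}),
\[
(1+X)|\chi_j|\geq\frac{X^2}{1+X}-|B_j-A_j|
\geq\frac12\min(X,X^2)-(8\pi^4+o(1))\frac j{p^2}.
\]
Since $j\geq2$, we have $X^2/2\geq(16\pi^4+o(1))j/p^2$ and
$X/2\geq(2\pi^2+o(1))j/p$. Hence, for large $p$, $\chi_j\neq0$ for all $j\geq2$.
For fixed $p$, $\chi_j\to1$ as $j\to\infty$, and $\chi_{-j}=\overline{\chi_j}$.
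This proves (S2.5).

\step{S3.5}{For such $p$, there are $(\alpha,\beta)$ arbitrarily close to
$(\alpha_*,\beta_*)$, and nonconstant $g$ arbitrarily close to $1$ in $C^1$, for
which $gK_{2p}g/(K_pg)^2$ is constant.}

We follow the implicit function approach to Hopf bifurcation of Crandall and
Rabinowitz \cite{cr}. Let $\mathbb A$ be the Banach algebra of real
$2\pi$-periodic functions $\phi$ with finite norm
$\sum_j(1+|j|)|\hat\phi(j)|$. It embeds continuously in $C^1$. For $m=1,2$, let
$\mathbb A_m$ be the subspace where $\hat\phi(j)=0$ for $|j|<m$. Let
$P:\mathbb A\to\mathbb A_1$ subtract the mean. The densities defining $K_p$ and
$K_{2p}$ are $C^1$ functions of $(\alpha,\beta)$ with values in $L^1(0,\infty)$.
So these operators on $\mathbb A$ are $C^1$ in $(\alpha,\beta)$ for the operator
norm.

Put $\Lambda_\epsilon(\phi)=\sum_{m\geq1}(-\epsilon)^{m-1}\phi^m/m$, which equals
$\epsilon^{-1}\log(1+\epsilon\phi)$ for small $\epsilon\neq0$. For
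$\psi\in\mathbb A_2$ and $\phi=\cos+\psi$, define
\[
\mathcal N(\epsilon,\psi,\alpha,\beta)
=P\big[\Lambda_\epsilon(\phi)+\Lambda_\epsilon(K_{2p}\phi)
-2\Lambda_\epsilon(K_p\phi)\big]\in\mathbb A_1 .
\]
This map is $C^1$ near $(0,0,\alpha_*,\beta_*)$, and it vanishes there because
$\chi_1=0$. Its differential in $(\psi,\alpha,\beta)$ at that point is
\[
(\dot\psi,\dot\alpha,\dot\beta)\longmapsto
\sum_{|j|\geq2}\chi_j\,\widehat{\dot\psi}(j)e^{ij\theta}
+\operatorname{Re}\big[(\dot\alpha\,\partial_\alpha\chi_1
+\dot\beta\,\partial_\beta\chi_1)e^{i\theta}\big].
\]
By (S1.5) and (S2.5), this is an isomorphism of $\mathbb A_2\times\mathbb R^2$
onto $\mathbb A_1$. The implicit function theorem gives, for small $\epsilon$, a
zero $(\psi,\alpha,\beta)$ of $\mathcal N$ that tends to $(0,\alpha_*,\beta_*)$ as
$\epsilon\to0$. For $\epsilon\neq0$, the function $g=1+\epsilon(\cos+\psi)$ is
nonconstant, and $\log g+\log K_{2p}g-2\log K_pg$ is constant.

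\begin{proof}[Proof of Theorem \ref{t4}]
Take $\epsilon\neq0$ so small that $g>0$ and $\alpha g+\beta g'>0$. Then
(\ref{5.1}) defines an absolutely continuous $df$, strictly increasing on
$[-1,0]$. The ratio (\ref{5.2}) is a constant, which tends to
$\sigma_p^2(-1/\alpha_*)$ as $\epsilon\to0$. By (\ref{1.3}), $\sigma_p^2$ is
continuous and strictly increasing on $(-\infty,0)$. So, for small $\epsilon$, the
constant equals $\sigma_p^2(\xi)$ for some $\xi<0$. This is (b).

With $b=2\pi\alpha/\beta$, formula (\ref{5.1}) gives
\begin{equation}\label{5.5}
U(t+b)=e^{-b/\alpha}U(t),\qquad t>0 .
\end{equation}
The quotient in (\ref{1.1}) is thus periodic in $t$. If $G$ belonged to some
$D(\xi')$, it would equal its limit for all $t$, and $U(v)$ would be an affine
function of $(e^{\xi'v}-1)/\xi'$. Together with (\ref{5.5}) and $U(0+)=-1$, this
forces $U(v)=-e^{-v/\alpha}$. Then $g$ would be constant. This proves (a).

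Finally, (\ref{5.5}) gives
\[
U(t+v)-U(t)\leq-U(t)=\frac{U(t+b)-U(t)}{1-e^{-b/\alpha}},
\]
so $(\mathrm C_{2p})$ holds. For $I(\mu)=\int z^{2p}\,d\mu$, property (b) says
that $\Theta\equiv\sigma_p^2(\xi)$. Statements (S2.4) and (S3.3), which are valid
for every $p>0$, now give (c).
\end{proof}

\end{document}
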